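# BLIND IDENTIFICATION BY DISTANT REFERENCES: GENERIC AND SMOOTHED FIR MIXTURES WITH MANY MORE SOURCES THAN SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We address the blind identification of a real convolutive mixture of $N$ independent i.i.d. sources with non-zero cumulants of a fixed order $R\ge3$. The mixture is observed on $Q$ sensors through channels of known common length $L$. Two reference signals placed almost $L$ samples apart are shown to yield low-rank cumulant matrices, even when no equalizer exists. For large $L$ and $Q\le L$, linear algebra then recovers almost every set of channels up to $N=c_R(QL)^{R/2}/L$, with $c_R>0$. In particular, *one sensor and third-order statistics identify about $\sqrt L/2$ generic channels*. With a factor $L^{\varepsilon}$ fewer sources and polynomially bounded parameters, the method needs only polynomial time and sample size for *arbitrary* bounded channels subject to a small Gaussian perturbation. At order three, guarantees of this size were known for random components only.

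## 1. INTRODUCTION

We study the blind identification of $N$ finite impulse response (FIR) channels of length $L$, which carry independent sources to $Q$ sensors. Castella, Rhioui, Moreau and Pesquet [1, 2] showed that freezing all but two arguments of a cumulant, by means of reference signals, turns source extraction into an eigenvalue problem at any order $R\ge3$. Their method needs a left-invertible mixture, hence $N\le Q$. We ask how many sources can be handled by references and linear algebra without that restriction.

Cumulants at the extreme lag $L-1$ have long been used for identification [3, 4], and structured tensor decompositions have been developed for underdetermined systems [5, 6]. At order three, however, the extreme lag determines at most $Q^2$ channels. We know of no polynomial-time third-order method proved to recover a number of generic channels that grows with $L$ for fixed $Q$. The case $Q=1$ also arises in multi-target detection, where Bendory et al. [7] observed numerically that about $\sqrt L$ Gaussian signals can be recovered.

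The difficulty is that the cumulant tensor has of the order of $NL$ rank-one terms in dimension $d=QL$. For unstructured third-order tensors, about $d^{3/2}$ *random* terms can be found efficiently [8], and this extends to cyclic shifts of random signals [9]. Low-degree polynomials fail beyond that exponent in the unstructured case [10]. For *generic* terms, the best guarantee we know is $(2-\varepsilon)d$ [11]. The guarantees are also linear in $d$ for *smoothed* terms, that is, small random perturbations of arbitrary ones [12]. Whether this gap is inherent is asked in [10].

We show that, for FIR mixtures, the exponent of the random case is reached in both the generic and the smoothed settings. Let $R$ be fixed, $L$ be large and $Q\le L$, and let the sources be i.i.d. with non-zero $R$-th cumulants.

- Almost every system with $NL\le c_R(QL)^{R/2}$ is identified exactly by linear algebra (Theorem 1).
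- If $NL\le (QL)^{R/2}L^{-\varepsilon}$, the same method tolerates inverse-polynomial errors on smoothed channels, under the polynomial bounds of assumption A.2 (Theorem 2).

At even orders, the exponent $R/2$ agrees with known results on unstructured tensors [13, 14]. The gain is at odd orders. It relies on the finite support of the channels, so it does not settle the unstructured question, and we do not claim that it is optimal.

The method removes intersymbol interference by projecting out past and future contributions. This idea comes from least squares smoothing [15], where it is applied to the observations of an invertible system. Distant references make it available on cumulants. The subsequent extraction of rank-one terms is the method of [13, 16].

## 2. MODEL AND PROBLEM FORMULATION

All quantities are real. The observed signal takes values in $\mathbb R^Q$, $Q\ge1$, and reads

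$$\mathbf x(n)=\sum_{j=1}^N\sum_{k\in\mathbb Z}\mathbf h_j(k)\,s_j(n-k)+\mathbf v(n).\tag{1}$$

Here $\mathbf h_j(k)=0$ outside $0\le k\le L-1$, and $L$ is known. We also write $\mathbf h_j\in\mathbb R^{QL}$ for the stacked coefficients, and we assume throughout:

**A.1** The sources are mutually independent, zero-mean i.i.d. sequences, whose $R$-th order cumulants $\kappa_j$ exist and are non-zero. The noise $\mathbf v$ is stationary, zero-mean, Gaussian and independent of the sources.

By multilinearity and independence,

$$\mathrm{Cum}\{\mathbf x(t_1),\dots,\mathbf x(t_R)\}=\sum_{j=1}^N\kappa_j\sum_{k\in\mathbb Z}\mathbf h_j(t_1+k)\otimes\cdots\otimes\mathbf h_j(t_R+k).\tag{2}$$

We say that the system is *identified* when the tensors $\kappa_j\mathbf h_j^{\otimes R}$ are found, in any order. This gives every channel up to a scalar factor, which is all that (2) can provide. "Almost every" refers to Lebesgue measure on $\mathbb R^{NQL}$. Intervals of indices contain integers only, and norms of arrays are Euclidean.

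## 3. CROSS-CUMULANTS WITH DISTANT REFERENCES

### 3.1. Background

In [1, Eq. (18)], each source sample enters the contrast with a weight proportional to the product of the coefficients of the reference filters. Random references make one weight larger than the others. We shall instead make most weights vanish.

Let $\mathbf a_j(u)=\mathbf h_j(u)$ and $\mathbf b_j(u)=\mathbf h_j(L-1-u)$ denote the channel read from its two ends. With the references $\mathbf x(-\alpha)$ and $\mathbf x(L-1-\beta)$, the term $(j,k)$ in (2) carries the weight

$$\mathbf a_j(k-\alpha)\otimes\mathbf b_j(\beta-k),\qquad\text{which is zero unless }\alpha\le k\le\beta.\tag{3}$$

The classical choice is $\alpha=\beta$. It provides only $Q^2$ linear combinations of the channels at order three. If $\alpha$ and $\beta$ move independently in a window of $K$ samples, we get about $Q^2K^2/2$ combinations, while only $NK$ terms are involved.

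### 3.2. A family of low-rank matrices

Set $p=\lceil R/2\rceil$. The first $p$ arguments of (2) will serve as references. Choose integers $K\ge3$ and $\ell>2K$ such that

$$(R-2)(\ell+2K)+2(K+1)\le L.\tag{4}$$

Let $Z_1=[0,K]$ and $Z_2=[L-1-K,L-1]$. Between them, place disjoint intervals $Z_3,\dots,Z_R$ of $\ell+2K$ points each. Let $\Omega_r$ consist of the $\ell$ central points of $Z_r$. Finally, put $J_-=[-K,-1]$ and $J_+=[1,K]$.

We arrange cumulants into three matrices. Rows are indexed by $t_1,\dots,t_p$ and columns by $t_{p+1},\dots,t_R$, together with the corresponding sensors. For the columns, always $t_r\in\Omega_r$. The rows are as follows.

- In $\mathbf C_\pm$, take $t_1=-\alpha$ and $t_2=L-1-\beta$ with $\alpha,\beta\in J_\pm$, and $t_r\in\Omega_r$ for $3\le r\le p$.
- In $\mathbf C_0$, take $t_r\in Z_r$ for $1\le r\le p$.

Define vectors indexed respectively like the rows of $\mathbf C_\pm$ and like the columns:

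$$\mathbf A_{jk}=\Big(\mathbf a_j(k-\alpha)\otimes\mathbf b_j(\beta-k)\otimes\bigotimes_{r=3}^p\mathbf h_j(t_r+k)\Big),\qquad \mathbf B_{jk}=\Big(\bigotimes_{r>p}\mathbf h_j(t_r+k)\Big).\tag{5}$$

Let $\mathbf A_\pm$ have the $NK$ columns $\mathbf A_{jk}$, $k\in J_\pm$. Let $\mathbf B$ have the $N(2K+1)$ columns $\mathbf B_{jk}$, $|k|\le K$. By (3),

$$\mathbf C_\pm=\sum_j\sum_{k\in J_\pm}\kappa_j\mathbf A_{jk}\mathbf B_{jk}^T.\tag{6}$$

Let $\boldsymbol\Pi$ be the orthogonal projector onto $\ker\mathbf C_-\cap\ker\mathbf C_+$, and set

$$\mathbf u_j=\mathbf h_j|_{Z_1}\otimes\cdots\otimes\mathbf h_j|_{Z_p},\qquad\mathbf U=(\mathbf u_1\ \cdots\ \mathbf u_N).$$

**Proposition 1** *If $\mathbf A_-$, $\mathbf A_+$ and $\mathbf B$ have full column rank, then*

$$\mathbf C_0\boldsymbol\Pi=\sum_{j=1}^N\kappa_j\mathbf u_j(\boldsymbol\Pi\mathbf B_{j0})^T,\tag{7}$$

*and this matrix has the same column space as $\mathbf U$.*

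*Proof:* By (6), $\boldsymbol\Pi$ projects onto the orthogonal complement of the vectors $\mathbf B_{jk}$, $0<|k|\le K$. Only the shifts $|k|\le K$ contribute to $\mathbf C_0$, and the term $(j,k)$ has right factor $\mathbf B_{jk}^T$. This proves (7). The vectors $\boldsymbol\Pi\mathbf B_{j0}$ are independent because $\mathbf B$ has full column rank. ■

The sum over shifts has thus disappeared, although no equalizer has been used.

### 3.3. Validity for almost every channel

**Proposition 2** *The matrices $\mathbf A_\pm$ and $\mathbf B$ have full column rank for almost every set of channels, provided that*

$$N\le Q^2\Big\lfloor\frac{K-1}2\Big\rfloor\big(Q(\ell-2K)\big)^{p-2},\qquad N\le Q\Big\lfloor\frac{\ell}{2K+1}\Big\rfloor\big(Q(\ell-2K)\big)^{R-p-1}.\tag{8}$$

*Proof:* Minors are polynomials in the channels, so one example for each matrix is enough. Let $\mathbf e_q$ be the canonical vectors of $\mathbb R^Q$, and let $\delta_w$ be the unit impulse at $w$. For $r\ge3$, take $\mathbf h_j|_{Z_r}=\mathbf e_{q_r}\delta_{w_r}$, with $w_r$ among the $\ell-2K$ central points of $\Omega_r$.

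For $\mathbf B$, restrict $w_R$ to a progression of step $2K+1$. By (8), the sources can be given distinct labels $(q_r,w_r)_{r>p}$. The column $\mathbf B_{jk}$ has a single non-zero entry, at $t_r=w_r-k$. The value of $t_R$ determines $k$, and the position of the entry then determines the label. Hence the columns are distinct canonical vectors.

For $\mathbf A_\pm$, take on $[0,K]$

$$\mathbf a_j=\mathbf e_{q_1}(\delta_0+\delta_{K-m}),\qquad\mathbf b_j=\mathbf e_{q_2}(\delta_0+\delta_m),\qquad 0<m<K/2.$$

By (8), the labels $(q_1,q_2,m,(q_r,w_r)_{3\le r\le p})$ can again be distinct. A non-zero entry of $\mathbf A_{jk}$ requires $\alpha\in\{k,k+m-K\}$ and $\beta\in\{k,k+m\}$. Exactly one of $k+m-K$ and $k+m$ belongs to $J_\pm$.

After deleting the rows with $\alpha=\beta$, a single non-zero entry therefore remains. It satisfies $\{\alpha,\beta\}=\{k,k+m\}$ modulo $K$. Since $0<m<K/2$, this pair determines $k$ and $m$, and the other row indices determine the rest of the label. The truncated columns are distinct canonical vectors. ■

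## 4. IDENTIFICATION METHOD

It remains to find the $\mathbf u_j$ in their span. Regard $\mathbf u_j$ as a rank-one matrix $\mathbf y_j\mathbf z_j^T$ of size $\nu_1\times\nu_2$, with $\mathbf y_j=\mathbf h_j|_{Z_1}$. Following [13, 16], introduce the symmetric bilinear map

$$\Phi(X,Y)_{ikjl}=X_{ij}Y_{kl}+Y_{ij}X_{kl}-X_{il}Y_{kj}-Y_{il}X_{kj}.$$

With $\mathbf y\wedge\mathbf y'=\mathbf y\otimes\mathbf y'-\mathbf y'\otimes\mathbf y$, it satisfies

$$\Phi(\mathbf u_i,\mathbf u_j)=(\mathbf y_i\wedge\mathbf y_j)\otimes(\mathbf z_i\wedge\mathbf z_j).\tag{9}$$

Let $\boldsymbol\Psi$ have the columns (9) for $i<j$. The next lemma is close to the analyses in [14, 17].

**Lemma 1** *Assume (8). Let the channel coefficients be independent Gaussian variables with arbitrary means and variance $\sigma^2\in(0,1]$, and let $0<\tau<1$. With probability at least $1-2pN^2\tau$, every column of $\mathbf U$ or $\boldsymbol\Psi$ is at distance at least $(\sigma\tau)^{2p}(QL)^{-p}$ from the span of the other columns of that matrix. In particular, both matrices have full column rank for almost every set of channels.*

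*Proof:* The first inequality in (8) gives $N\le\nu_1\nu_2/4$. Fix $i<j$ and condition on the other channels. All columns of $\boldsymbol\Psi$ except $(i,j)$ lie in

$$\sum_{l\ne i,j}(\mathbf y_l\wedge\mathbb R^{\nu_1})\otimes(\mathbf z_l\wedge\mathbb R^{\nu_2}).$$

This space has dimension at most $(N-2)(\nu_1-1)(\nu_2-1)<\binom{\nu_1}2\binom{\nu_2}2$. Choose a unit vector $\xi\in\Lambda^2\mathbb R^{\nu_1}\otimes\Lambda^2\mathbb R^{\nu_2}$ orthogonal to it.

The scalar $\langle\xi,\Phi(\mathbf u_i,\mathbf u_j)\rangle$ is a multilinear form in the $2p$ independent vectors $\mathbf h_i|_{Z_r}$, $\mathbf h_j|_{Z_r}$. It has a coefficient of modulus at least $(QL)^{-p}$. Substitute these vectors one at a time. If the current form has a coefficient of modulus $\mu$, the next has a Gaussian coefficient with standard deviation at least $\sigma\mu$. Its modulus exceeds $\tau\sigma\mu$ with probability at least $1-\tau$.

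The same argument applies to $\mathbf u_j$, with $\xi$ orthogonal to the other columns of $\mathbf U$. A union bound proves the first claim, and letting $\tau\to0$ proves the second. ■

The method consists of four steps.

1. Compute $\boldsymbol\Pi$, and an orthonormal basis $\mathbf E=(E_1\ \cdots\ E_N)$ of the column space of $\mathbf C_0\boldsymbol\Pi$.
2. Compute the kernel of $X\mapsto\sum_{i,j}X_{ij}\Phi(E_i,E_j)$ on symmetric $N\times N$ matrices. Project two independent standard Gaussian symmetric matrices onto it, obtaining $X_1$ and $X_2$.
3. Multiply the unit eigenvectors of $X_1X_2^{-1}$ by $\mathbf E$, obtaining $\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_N$.
4. By (5), each entry of $\mathbf A_{jk}$ is either zero or a prescribed entry of $\mathbf u_j$. Form $\hat{\mathbf A}_+$ in the same way from the $\hat{\mathbf u}_j$. Let $\mathbf C_+'$ be defined like $\mathbf C_+$, with column lags in $[-1,L-2]$. Recover channel $j$ from row $(j,1)$ of $\hat{\mathbf A}_+^\dagger\mathbf C_+'$, as detailed below.

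**Theorem 1** *Let $R\ge3$ and assume A.1. There is $c_R>0$ such that, for $L\ge32R$, $Q\ge1$ and*

$$N\le c_R\min\Big\{\frac{(QL)^{R/2}}L,\ (QL)^{\lfloor R/2\rfloor}\Big\},$$

*the method, with suitable $K$ and $\ell$, identifies almost every set of channels from the exact cumulants (2), with probability one. It uses only linear algebra on matrices of size polynomial in $QL$, and it does not need to know $N$. For $Q=1$ and $R=3$, identification holds as soon as $L\ge4N^2+11N+6$.*

The minimum is attained by its first term whenever $Q\le L$ or $R$ is even.

*Proof:* Suppose first that (4) and (8) hold. By Proposition 2 and Lemma 1, the matrices $\mathbf A_\pm,\mathbf B,\mathbf U,\boldsymbol\Psi$ have full column rank almost everywhere. By Proposition 1, Step 1 reveals $N$ and gives $\mathbf E=\mathbf U\Gamma$ with $\Gamma$ invertible.

The map in Step 2 equals

$$X\mapsto2\sum_{i<j}(\Gamma X\Gamma^T)_{ij}\Phi(\mathbf u_i,\mathbf u_j).$$

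Hence $X_i=\Gamma^{-1}D_i\Gamma^{-T}$, where $D_1,D_2$ are diagonal and their diagonals are independent non-degenerate Gaussian vectors. The matrix $X_1X_2^{-1}=\Gamma^{-1}D_1D_2^{-1}\Gamma$ almost surely has simple eigenvalues. Up to ordering, Step 3 therefore gives $\hat{\mathbf u}_j=\mathbf u_j/\mu_j$ with $\mu_j\ne0$.

By (6), the row extracted in Step 4 is $\mathbf w_j=\kappa_j\mu_j\mathbf h_j^{\otimes(R-p)}$. The leading singular vector of its first unfolding is $\hat{\mathbf h}_j=\pm\mathbf h_j/\|\mathbf h_j\|$. The known array $\hat{\mathbf u}_j\otimes\mathbf w_j$ is a non-zero subarray of $\kappa_j\mathbf h_j^{\otimes R}$. A scalar least squares fit then gives $\zeta_j$ such that $\kappa_j\mathbf h_j^{\otimes R}=\zeta_j\hat{\mathbf h}_j^{\otimes R}$.

Now take $\ell=\lfloor L/(2R)\rfloor$. Set $K=\lfloor\ell/4\rfloor$ for even $R$, and $K=\max(3,\lfloor\sqrt{\ell/Q}\rfloor)$ for odd $R$. Then $K\le\ell/4$ and (4) holds. Up to factors depending on $R$, the bounds in (8) are $Q^2K(QL)^{p-2}$ and $(QL)^{R-p}/K$. Both are at least a constant multiple of the stated minimum.

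For the last assertion, take $K=2N+1$ and $\ell=N(4N+3)$. ■

The Poisson model of multi-target detection [7] becomes (1), with $Q=1$, once the occurrence counts are centered. Theorem 1 thus establishes the order $\sqrt L$ observed there, for almost every set of signals.

## 5. STABILITY RESULTS

Generic invertibility does not control estimation errors, since structured matrices such as $\mathbf A_\pm$ may have exponentially small singular values. We show that a small perturbation of any channel removes this problem. Fix $\gamma>0$ and assume:

**A.2** We have $Q\le L$ and $L^{-\gamma}\le|\kappa_j|\le L^\gamma$. Moreover $\mathbf h_j=\bar{\mathbf h}_j+\sigma\mathbf g_j$, where the $\bar{\mathbf h}_j$ are arbitrary vectors with entries in $[-1,1]$, the $\mathbf g_j$ are independent standard Gaussian vectors of $\mathbb R^{QL}$, and $L^{-\gamma}\le\sigma\le1$.

On inexact data, $N$ is taken as known. Kernels and column spaces are computed by truncating singular value decompositions at their theoretical ranks.

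**Theorem 2** *Fix $R\ge3$, $\gamma>0$ and $0<\varepsilon\le1/2$. There is a constant $C$ such that the following holds for all large $L$, under A.1 and A.2, whenever*

$$N\le(QL)^{R/2}L^{-1-\varepsilon}.$$

*With probability at least $1-1/L$, the channels have this property: given $0<\delta<1$ and any estimates of (2) with entrywise errors at most $\delta L^{-C}$, the method returns all the tensors $\kappa_j\mathbf h_j^{\otimes R}$ within $\delta$, with probability at least $1-1/L$ over its own random draws. Its arithmetic cost is polynomial in $L$ and $\log(1/\delta)$.*

The main task is to bound the least singular values of $\mathbf A_\pm$ and $\mathbf B$, in which all shifts of a channel share the same random coefficients. Band-pass filtering will leave few degrees of freedom per channel, so that a net argument applies.

Take $\ell=\lfloor L/(2R)\rfloor$. Let $K=\lfloor L^{\varepsilon/2}\sqrt{L/Q}\rfloor$ for odd $R$, and $K=\lfloor L^{1-\varepsilon/2}\rfloor$ for even $R$. Put

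$$M=\lfloor K/4\rfloor,\qquad\lambda=\lceil L^{\varepsilon/20}\rceil,\qquad\rho=\lambda^3.$$

As $L\to\infty$,

$$\rho^2=o\big(\min\{K,L/K\}\big),\qquad N\rho^3=o\big(\min\{Q^2K(QL)^{p-2},\ (QL)^{R-p}/K\}\big).\tag{10}$$

In particular, (4) and (8) hold for large $L$. Below, $L$ is large and constants may depend on $R,\gamma,\varepsilon$.

### 5.1. Two auxiliary lemmas

The first lemma is a variant of the tensor anti-concentration bounds of [12, 14]. We prove it by decoupling, as in [18].

**Lemma 2** *Let $y_1,\dots,y_m$ be independent Gaussian vectors with arbitrary means, covariances $\sigma^2I$ and dimensions $\nu_i\ge\nu$. Let $F$ be a vector-valued map, affine in each $y_i$, whose term of degree $m$ is $T(y_1\otimes\cdots\otimes y_m)$. If $T$ has at least $\nu_1\cdots\nu_m/4$ singular values not smaller than $\tau>0$, then*

$$\Pr\{\|F\|\le c_0\tau\sigma^m\}\le C_0e^{-c_0\nu},$$

*where $c_0,C_0>0$ depend only on $m$.*

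*Proof:* Take independent copies $y_i'$, and apply the Cauchy–Schwarz inequality once for each variable. This bounds $\Pr\{\|F\|\le\delta\}^{2^m}$ by the probability that $\|F\|\le\delta$ at all $2^m$ points obtained by choosing $y_i$ or $y_i'$. The alternating sum of these values is $(\sqrt2\sigma)^mT(g_1\otimes\cdots\otimes g_m)$, with independent standard Gaussian $g_i$. It is therefore enough to bound $\|T(g_1\otimes\cdots\otimes g_m)\|/\tau$ below by a constant, outside an event of exponentially small probability.

Let $S$ project onto the right singular vectors specified in the statement, so that $\|Tz\|^2\ge\tau^2z^TSz$. Call *density* of a square matrix its trace divided by its size. If $0\preceq S\preceq I$ has density $\beta$, then

$$S'=(g_1\otimes I)^TS(g_1\otimes I)/\|g_1\|^2$$

also lies between $0$ and $I$. Its density is $g_1^TS_1g_1/\|g_1\|^2$, where the normalized partial trace $S_1$ lies between $0$ and $I$ and has density $\beta$. By concentration of Gaussian quadratic forms, this ratio is at least $\beta/4$, and $\|g_1\|\ge1$, except with probability $O(e^{-c\beta\nu})$ for an absolute $c>0$.

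Repeating with $g_2,\dots,g_m$ gives $\|T(g_1\otimes\cdots\otimes g_m)\|^2\ge4^{-m-1}\tau^2$. ■

Fix a smooth function $\chi$ supported in $(-1,1)$, with $|\chi|\le1$ and $\chi(0)=1$. For integers $1\le D\le L$ and $0\le i<D$, define

$$\varphi_i(\theta)=\chi(\theta/D)\cos(2\pi i\theta/D),\qquad(W_if)(u)=\mathbf 1_{|u|\le\lambda D}\sum_{\theta\in\mathbb Z}\varphi_i(\theta)f(u+\theta).$$

The average of the $\varphi_i$ is the unit impulse, so

$$f(0)=\frac1D\sum_{i=0}^{D-1}(W_if)(0).\tag{11}$$

**Lemma 3** *Fix $d>0$. For large $L$ and all $D,i$ as above, there is a space $\mathcal S$ of sequences, of dimension at most $\rho$, such that $\mathrm{dist}(W_if,\mathcal S)\le L^{-d}\|f\|$ for all $f\in\ell^2(\mathbb Z)$.*

*Proof:* Let $\omega=2\pi i/D$. For $|u|\le\lambda D$, we have $(W_if)(u)=G_1(u)\cos\omega u+G_2(u)\sin\omega u$, where

$$G_1(u)=\sum_k\chi\big((k-u)/D\big)\cos(\omega k)f(k)$$

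and $G_2$ is defined with a sine. As functions of a real variable, both have $s$-th derivative bounded by $C_sD^{-s}\sqrt{2D}\,\|f\|$.

Cut the real segment $[-\lambda D,\lambda D]$ into $2\lambda^2$ pieces of length $D/\lambda$. On each piece, replace $G_1,G_2$ by Taylor polynomials of degree $s-1$. The resulting sequences lie in a fixed space of dimension at most $4s\lambda^2\le\rho$. The error in each entry is $O(\lambda^{-s}\sqrt L\,\|f\|)$. A sufficiently large constant $s$ proves the claim. ■

### 5.2. Conditioning of the cumulant factors

Let $\Omega_r'$ consist of the $\ell-4K$ central points of $\Omega_r$. We associate two linear maps with channel $j$. The first is

$$(Y_j^Af)(m,v)=\sum_{u=0}^mf(u)\,\mathbf a_j(u)\otimes\mathbf b_j(m-u)\otimes\bigotimes_{r=3}^p\mathbf h_j(v_r+u),\tag{12}$$

for $0\le m<M$ and $v_r\in\Omega_r'$. The second is

$$(Y_j^Bf)(v)=\sum_{|u|\le3K}f(u)\bigotimes_{r>p}\mathbf h_j(v_r+u),\tag{13}$$

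where $v_r\in\Omega_r'$, and $v_R$ is restricted to a longest progression of step $3K+1$ in $\Omega_R'$. In both formulas, the $r$-th factor involves only coefficients from $Z_r$.

Let $\mathcal G$ be the event that all channel coefficients have modulus at most $L$, and that the first coordinates of all $\mathbf a_j(0)$ and $\mathbf b_j(0)$ have modulus at least $\sigma/(NL^3)$. It has probability $1-O(L^{-3})$. On $\mathcal G$, the maps (12) and (13) have norms $L^{O(1)}$.

**Proposition 3** *For every fixed $d>0$ there is $C(d)$ such that the following holds on $\mathcal G$, outside an event of probability $O(L^{-3})$. For $Y=Y^A$ or $Y^B$, all $D\le L$, all $f=(f_1,\dots,f_N)\in\ell^2(\mathbb Z)^N$ and all $j$,*

$$|f_j(0)|\le L^{C(d)}\max_{i<D}\Big\|\sum_lY_lW_if_l\Big\|+L^{-d}\|f\|.\tag{14}$$

*Proof:* Fix a space $\mathcal S$ of dimension at most $\rho$, and condition on all channels except $j$. The space $\mathcal H=\sum_{l\ne j}Y_l\mathcal S$ is then fixed and has dimension at most $N\rho$. Let $g\in\mathcal S$ satisfy $\|g\|=1$ and $|g(0)|\ge L^{-d-2}$. We claim that

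$$\Pr\big(\mathcal G\cap\{\mathrm{dist}(Y_jg,\mathcal H)\le L^{-C_1}\}\big)\le C_0e^{-c_0\rho^2},\tag{15}$$

where $C_1$ depends on $d$ but not on $\mathcal S$.

We apply Lemma 2 to the projection of $Y_jg$ onto $\mathcal H^\perp$. This projection lowers the number of singular values above any threshold by at most $N\rho$. There are three cases. In each of them we condition on the coefficients not listed, and every listed vector has dimension at least $\rho^2$.

*(i) $Y=Y^B$.* For each $r>p$, use the vector of coefficients $\mathbf h_j(v_r)$ at the admissible positions $v_r$. If $0<|u|\le3K$, then $v_R+u$ is not admissible. The term of highest degree therefore comes from $u=0$ and is $g(0)$ times the identity. Its size is of order $(QL)^{R-p}/K$, which exceeds $4N\rho$ by (10).

*(ii) $Y=Y^A$ and $Q\ge\rho^2$.* Use $\mathbf a_j(0)$, $(\mathbf b_j(m))_{m<M}$ and the $\mathbf h_j|_{\Omega_r'}$, $3\le r\le p$. Again only $u=0$ contributes to the term of highest degree, which is $g(0)$ times the identity. Its size is $Q\nu'$, where $\nu'=QM(Q(\ell-4K))^{p-2}$. By (10), $Q\nu'\ge4N\rho^3$.

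*(iii) $Y=Y^A$ and $Q<\rho^2$.* Now $\nu'\ge4N\rho$. Use the same vectors except $\mathbf a_j(0)$. We may assume that the conditioned coefficients satisfy the bounds defining $\mathcal G$. Keeping only the first coordinate $a_{j,1}$ of $\mathbf a_j$, the term of highest degree contains the square submatrix

$$X\longmapsto\Big(\sum_{u=0}^mg(u)a_{j,1}(u)X(m-u,v+u)\Big)_{m,v}.$$

Here $u$ is added to every $v_r$, and $X$ is zero outside its index set. This matrix has size $\nu'$ and is triangular in $m$, with constant diagonal $\mu=g(0)a_{j,1}(0)$. Its singular values are at most $L^2$, and their product is $|\mu|^{\nu'}$. At least half of them are therefore not smaller than $\mu^2/L^2\ge L^{-O(1)}$. At least a quarter remain so after projection.

This proves (15). The admissible vectors $g$ have a net of any prescribed inverse-polynomial mesh with $e^{O(\rho\log L)}$ points. Since $\rho\log L=o(\rho^2)$, a union bound gives $\mathrm{dist}(Y_jg,\mathcal H)\ge L^{-C_1}/2$ for all of them on $\mathcal G$, except with probability $e^{-\Omega(\rho^2)}$. By homogeneity, all $g_1,\dots,g_N\in\mathcal S$ then satisfy

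$$|g_j(0)|\le2L^{C_1}\Big\|\sum_lY_lg_l\Big\|+L^{-d-2}\|g_j\|.\tag{16}$$

Finally, take $\mathcal S$ from Lemma 3 with accuracy $L^{-d'}$, and let $g_l$ be the projection of $W_if_l$ onto it. We have $\|g_l\|\le2L\|f\|$. Since $C_1$ does not depend on $\mathcal S$, we can choose $d'$ so large that replacing $g_l$ by $W_if_l$ in (16) costs at most $L^{-d-1}\|f\|$. A union bound over $j,i,D$, followed by (11), gives (14). ■

**Proposition 4** *With probability $1-O(L^{-3})$, the least singular values of $\mathbf A_-$, $\mathbf A_+$ and $\mathbf B$ are at least $L^{-O(1)}$.*

*Proof:* Let $c=(c_{jk})$ be a coefficient vector for the matrix considered, extended by zero. To bound $c_{jk_0}$, we apply (14) to $f_l(u)=c_{l,k_0+u}$.

*The matrix $\mathbf B$.* Take $D=K$. Combine the entries of $\mathbf Bc$ at $t_r=v_r-k_0-\theta$ with weights $\varphi_i(\theta)$. These lags belong to $\Omega_r$, and the result is exactly $\sum_lY_l^BW_if_l$. Its norm is at most $2L\|\mathbf Bc\|$. Summing (14) over $j$ and $k_0$, with $d$ large, gives $\|c\|\le L^{O(1)}\|\mathbf Bc\|+\|c\|/2$.

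*The matrices $\mathbf A_\pm$.* We treat $J_+$; the other case differs by a translation. Let $k_0\le\lceil K/2\rceil$ and $D\le\min(k_0,M)$. Consider the rows

$$\alpha=k_0+\theta,\qquad\beta=\alpha+m,\qquad t_r=v_r-\alpha\qquad(|\theta|<D,\ 0\le m<M).$$

All of them occur in $\mathbf A_+$. Combining the corresponding entries of $\mathbf A_+c$ with weights $\varphi_i(\theta)$ gives $\sum_lY_l^AW_if_l$, plus the terms with $\lambda D<u<M$ that $W_i$ discards. Time reversal exchanges $\mathbf a_j$ and $\mathbf b_j$ and preserves A.2. It gives the same construction, and the analogue of (14), on the right half of $J_+$.

Near the ends of $J_+$ only short windows are allowed, so we proceed by scales. Call $\min(k,K+1-k)$ the *depth* of $k$. Let $S$ be the largest integer with $\lambda^S\le M$, so that $S\le20/\varepsilon$. For $0\le s\le S$, let $c^{(s)}$ be the part of $c$ of depth at least $\lambda^s$. Set $c^{(S+1)}=0$.

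Consider an index $k_0$ of the left half which is retained in $c^{(s)}$ but not in $c^{(s+1)}$, and take $D=\lambda^s$. If $s=S$, nothing is discarded. If $s<S$, then $k_0<M$, and the discarded terms involve only indices $k=k_0+\theta+u$ with $\lambda^{s+1}<k<3M$. All these indices are retained in $c^{(s+1)}$. Summing (14) over both halves and adjusting the exponents, we obtain for every fixed $d$

$$\|c^{(s)}\|\le L^{C'(d)}\big(\|\mathbf A_+c\|+\|c^{(s+1)}\|\big)+L^{-d}\|c\|.\tag{17}$$

Use (17) at level $s$ with $d_s$, where $d_0=1$ and $d_{s+1}=d_s+C'(d_s)$. Successive substitution gives

$$\|c\|=\|c^{(0)}\|\le L^{O(1)}\|\mathbf A_+c\|+\frac{S+1}L\|c\|.$$

Since $S$ is bounded, the last term can be absorbed on the left, and only boundedly many values of $d$ have been used. ■

### 5.3. Effect of estimation errors

*Proof of Theorem 2:* Call a quantity *moderate* if it is at most $L^{O(1)}$. Call a matrix *well conditioned* if its non-zero singular values and their inverses are moderate. We use two standard facts [19], valid for perturbations of sufficiently small inverse-polynomial size.

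- The kernel, column space and pseudo-inverse of a well-conditioned matrix, computed at its known rank, have moderate Lipschitz constants.
- The same holds, up to sign and order, for the unit eigenvectors of a matrix whose norm, inverse eigenvalue gaps and eigenbasis condition number are moderate.

Apply Proposition 4, and Lemma 1 with $\tau=N^{-2}L^{-3}$. With probability at least $1-1/L$, the event $\mathcal G$ holds and $\mathbf A_\pm,\mathbf B,\mathbf U,\boldsymbol\Psi$ are well conditioned with full column rank. We now follow the four steps.

By (6), the matrix obtained by stacking $\mathbf C_-$ and $\mathbf C_+$ is well conditioned, of rank $2NK$. The matrix with columns $\boldsymbol\Pi\mathbf B_{j0}$ has least singular value at least that of $\mathbf B$. By (7), $\mathbf C_0\boldsymbol\Pi$ is well conditioned, of rank $N$. The computed basis is therefore close to an exact orthonormal basis $\mathbf E=\mathbf U\Gamma$, which we fix before the random draws. The matrix $\Gamma$ is well conditioned, and hence so is the map in Step 2.

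The diagonals of $D_1,D_2$ are independent Gaussian vectors with invertible, well-conditioned covariances. Given $D_2$, each difference between two diagonal entries of $D_1D_2^{-1}$ is Gaussian. By Gaussian tail and density bounds, with probability at least $1-1/L$, the norms of $D_1,D_2,D_2^{-1}$ and the inverses of all these differences are moderate. Step 3 is thus stable, and the perturbed eigenvalues remain real and simple.

In Step 4, $\hat{\mathbf A}_+$ is well conditioned. The norms of $\mathbf h_j,\mathbf u_j,\mathbf w_j$ and their inverses are moderate, so the final singular vector and scalar fit are stable too.

The total error amplification is therefore $L^{O(1)}$. All matrices have polynomial size, which gives the bound on the cost. ■

**Corollary 1** *In the setting of Theorem 2, assume also that $\mathrm E\{|s_j(n)|^{2R}\}\le L^\gamma$, and that the noise is temporally white with variance at most $L^\gamma$ on each sensor. Then a single record of $L^{O(1)}\delta^{-2}$ samples identifies the system within $\delta$, with probability at least $1-3/L$.*

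*Proof:* The method uses $L^{O(1)}$ cumulants, whose lags lie in an interval of length at most $3L$. Each is a fixed polynomial in moments of order at most $R$. Given channels in $\mathcal G$, the observations have moderate moments of order $2R$, and blocks separated by $L$ samples are independent. Each empirical moment computed from $T$ samples thus has variance at most $L^{O(1)}/T$. Chebyshev's inequality and a union bound give the accuracy required in Theorem 2. ■

The exponents in Theorem 2 and Corollary 1 depend on $R$, $\gamma$ and $\varepsilon$. We have not optimized them, and the proof makes them grow quickly as $\varepsilon\to0$.
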